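# Limits of Cell Tracking for Distinguishing Weak Latent States in Lineage Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Heritable states of cells can be inferred from their division times, for example by the Lineage EM algorithm of Nakashima, Sughiyama and Kobayashi. We ask how far a better algorithm, or a better choice of the tracked cells, can reduce the size of such an experiment. We compare two stationary finite-state models whose states perturb an exponential family of division times by order $\varepsilon$. Suppose that their kin moments first differ at order $j\ge2$, and let $\theta$ be the largest modulus of their nontrivial switching eigenvalues. We prove that, as $\varepsilon\to0$, every adaptive tracking protocol needs at least
$$\varepsilon^{-2/\max\{1/j,\ \log_2(2\theta^2)\}+o(1)}$$
cells to distinguish them. Trees tracked to a fixed generation attain this exponent for every such pair when $\theta\le2^{-(j-1)/(2j)}$. For larger $\theta$ they attain it under a condition on the slowest modes, which we verify in explicit examples for every $j$. In the latter regime, trees tracked to a fixed time need polynomially more cells, however their survivorship bias is corrected.

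## 1. Introduction

Cells with the same genome differ in how they grow, and part of this difference is passed to their descendants. The inherited state is rarely visible, so it has to be inferred from quantities such as division times. A mother machine records these times along single lineages [2], and a dynamics cytometer records them on branching trees [3].

Nakashima, Sughiyama and Kobayashi [1] determined the survivorship bias of several ways of sampling cells. They built the Lineage EM algorithm (LEM) on tree sampling, which they found the most efficient. This leaves open how many cells the inference requires, and whether another way of sampling would require fewer. The question matters most when the states change the division time only slightly.

Two difficulties stand in the way of a lower bound. First, weak evidence accumulates in a tree. Each descendant says little about an ancestor, but the descendants multiply exponentially. The known bounds for mixtures [5, 6] and hidden Markov chains [4] do not cover this effect. Work on tree reconstruction [7, 8] captures it, but concerns the state of the root rather than the distinction between models with many equal moments. Second, the sample is not fixed in advance. Growth selects cells according to their division times, and an experimenter may select them again. Section S1 discusses earlier work further.

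We address both difficulties with one inequality, valid for every adaptive protocol, which limits what can be learned in terms of the shape of the tracked tree. From it we derive lower bounds for chronological sampling, tree sampling and unrestricted tracking, together with tests and conditions under which they match (Section 3). We then give examples in which all the bounds are attained (Section 4). Their thresholds
$$\theta=2^{-1/4},\quad 2^{-1/3},\quad 2^{-3/8},\ \dots$$
accumulate at the Kesten–Stigum threshold $2^{-1/2}$. The theorems are proved in the Supplementary Information.

## 2. Statistical modeling of weak states and cell tracking

We use the branching model of [1]. Each cell $v$ has a state $X_v$, a division time $\tau_v$ and two daughters. The daughters switch state independently given the state of their mother, and the division times are independent given all the states. We write $b\preceq v$ if $v$ is $b$ or a descendant of $b$, and $d(b,v)$ for the number of generations between them.

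There are two candidate models, $i=0,1$. Model $i$ has a finite state space $\Omega_i$, an irreducible aperiodic transition matrix $T_i$, and a trait $f:\Omega_i\to[-1,1]$. Founders of colonies are drawn independently from the stationary law $\mu_i$. A cell in state $x$ has division time density $p_{\varepsilon f(x)}$, where
$$p_\beta(\tau)=\frac{p(\tau)e^{\beta\psi(\tau)}}{\int p\,e^{\beta\psi}} .$$
Here $p$ is a density on $(0,\infty)$, the integral is finite for $\beta$ near $0$, and $\psi(\tau)$ has no atoms under $p$. Gamma laws with varying rate or shape, and log-normal laws with varying location, have this form. The models stay fixed as $\varepsilon\to0$.

Two numbers describe the pair.

- The **order** $j$ is the least $r$ such that $\mathbb E_0\prod_{l=1}^r f(X_{v_l})\ne\mathbb E_1\prod_{l=1}^r f(X_{v_l})$ for some cells $v_1,\dots,v_r$ of one colony, with repetitions allowed. We assume $2\le j<\infty$.
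- The **memory** $\theta<1$ is the larger of the spectral radii of $T_0-\Pi_0$ and $T_1-\Pi_1$, where every row of $\Pi_i$ is $\mu_i$. We put $\alpha=\log_2(2\theta^2)$.

A **protocol** tracks cells one at a time and stops after finitely many. Each new cell is a founder or a daughter of a tracked cell, and its division time is revealed. The choices and the stopping rule may depend on all earlier observations and on independent randomness.

Let $D$ be the set of tracked cells. The **cost** of the protocol is $\max_i\mathbb E_i|D|$. It **succeeds** if some test based on its record has error probability at most $1/4$ under each model. Censoring only removes information, so our lower bounds also hold when some division times are seen incompletely.

Some upper bounds use the following condition, which says that the models differ in their slowest modes. No lower bound uses it.

**Condition (S).** The matrices $\theta^{-n}(T_i^n-\Pi_i)$ converge for $i=0,1$. With $\varphi=\lim_n\theta^{-n}(T_i^n-\Pi_i)f$ on $\Omega_i$, there are distinct cells $a_1,\dots,a_r$ in one generation of a colony such that
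$$\mathbb E_0\prod_l\varphi(X_{a_l})\ne\mathbb E_1\prod_l\varphi(X_{a_l}).$$

Some condition of this kind is needed. Adding an independent, invisible, slowly switching coordinate to both models raises $\theta$ without changing the data.

## 3. Number of cells required by each way of sampling

### 3.1 A bound common to all protocols

For $\rho\in(\theta,1)$, define
$$V_b=\sum_{v\in D,\ v\succeq b}\rho^{2d(b,v)},\qquad \mathcal C_\rho(D)=\sum_{b\in D}V_b^{\,j}.$$
One can read $V_b$ as the effective number of measurements of the state of $b$. Put $L=\log(1/\varepsilon)$.

**Theorem 1.** *Fix $\rho\in(\theta,1)$. Uniformly over all protocols, the laws $\mathbb P_0,\mathbb P_1$ of the record satisfy*
$$\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le\mathbb P_0\big(\mathcal C_\rho(D)>(\varepsilon L^4)^{-2j}\big)+o(1).$$

Success requires total variation at least $1/2$. The remaining question is therefore how large each way of sampling can make $\mathcal C_\rho(D)$.

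### 3.2 Chronological sampling

In chronological sampling at most one daughter of each cell is tracked, so $V_b\le(1-\rho^2)^{-1}$. By Theorem 1, success costs at least $\varepsilon^{-2j+o(1)}$. A cost of $O(\varepsilon^{-2j})$ suffices if the cells in the definition of $j$ can be chosen on one lineage (Section S6).

### 3.3 Tree sampling: tracking up to a fixed time

In tree sampling we grow $m$ colonies from newborn founders and observe them until time $t$. The numbers $m$ and $t$ are deterministic and may depend on $\varepsilon$. The set $D$ consists of all cells born by time $t$. We also let each cell be washed out independently at a fixed rate $w\ge0$.

Let $\phi(s)=\int e^{-s\tau}p(\tau)\,d\tau$. Define the growth rate $\lambda$ and, when $2\theta^2>1$, a second rate $\lambda_\theta$ by
$$2\phi(\lambda)=1,\qquad 2\theta^2\phi(\lambda_\theta)=1 .$$
Put $\alpha_w=(\lambda_\theta-w)/(\lambda-w)$ if $2\theta^2>1$ and $w<\lambda_\theta$. Otherwise put $\alpha_w=0$.

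**Theorem 2.** *Successful tree sampling costs at least $\varepsilon^{-2/\max\{1/j,\alpha_w\}+o(1)}$. This exponent is attained if $\alpha_w\le1/j$ or if (S) holds.*

The choice $w=\lambda$ idealizes a cytometer in which washout balances growth. Its exponent is $2j$ for every $\theta$. A retrospective lineage is extracted from a tracked tree, so the lower bound covers it too when all the tracked cells are counted.

### 3.4 Generation sampling and the best protocol

In generation sampling we track complete binary trees down to a prescribed generation, however long this takes.

**Theorem 3.** *Every successful protocol costs at least $\varepsilon^{-2/\max\{1/j,\alpha\}+o(1)}$. Generation sampling succeeds at cost $O(\varepsilon^{-2j})$. If $\alpha>0$ and (S) holds, it also succeeds at cost $O(\varepsilon^{-2/\alpha})$.*

When $\alpha>0$, the strict form of Jensen's inequality gives
$$\phi(\alpha\lambda)<\phi(\lambda)^\alpha=2^{-\alpha}=\phi(\lambda_\theta).$$
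Hence $\alpha_w\le\lambda_\theta/\lambda<\alpha$. If $\alpha>1/j$ and (S) holds, tree sampling is therefore worse than generation sampling by a power of $1/\varepsilon$.

This loss has the same origin as the survivorship bias. A tree cut at a fixed time spends most of its cells on lineages that have divided often, and those lineages remember their founder least. Reweighting the recorded cells cannot recover the loss.

## 4. Examples attaining the bounds

Fix $j\ge2$ and $\theta\in(0,1)$. Let $\mu_i$ be the $\mathrm{Binomial}(j,1/2)$ law conditioned to have parity $i$, and let $\Omega_i$ be its support. Set
$$f(x)=2x/j-1,\qquad T_i=\theta I+(1-\theta)\Pi_i .$$
A daughter thus copies her mother with probability $\theta$, and otherwise draws a fresh state. The difference
$$\mu_0(f^r)-\mu_1(f^r)=2^{1-j}\sum_{x=0}^j(-1)^x\binom jx f(x)^r$$
is a multiple of a $j$-th finite difference. It vanishes for $r<j$ and does not vanish for $r=j$.

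The copying edges split a colony into clusters with independent states. All kin moments of order below $j$ therefore agree. For $j$ cells, the moments differ by $\mu_0(f^j)-\mu_1(f^j)$ times the positive probability that the cells share a cluster. The pair has order $j$, and the difference is visible on one lineage. Moreover $\mu_i(f)=0$, so $\varphi=f$ and (S) holds. Table 1 follows.

**Table 1.** The least cost for these examples is $\varepsilon^{-e+o(1)}$. The last column takes exponential $p$, $j=4$ and $\theta^2=3/4$.

| Sampling | Exponent $e$ | Value |
|---|---|---|
| Chronological | $2j$ | $8$ |
| Tree, washout $w=\lambda$ | $2j$ | $8$ |
| Tree, no washout | $2/\max\{1/j,\alpha_0\}$ | $4$ |
| Generation, and the best adaptive protocol | $2/\max\{1/j,\alpha\}$ | $3.419\ldots$ |

For $j=2$ the task is to detect a symmetric two-state switch against a homogeneous population. Some protocol improves on the exponent $4$ exactly when $2\theta^4>1$, that is, when the switching probability $(1-\theta)/2$ is below about $0.08$.

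For $j=2k$ the task is to decide between $k$ and $k+1$ states. If $2\theta^2\le1$, the best exponent is $4k$. If $2\theta^2>1$, it is $\min\{4k,2/\alpha\}$, which stays bounded as $k$ grows.

## 5. Summary and Discussion

We have bounded from below the number of cells needed to distinguish two models with weak states. The bounds apply to any algorithm, including LEM combined with any rule for model selection, because they hold even when both candidates are fully known.

The advantage of generation sampling is consistent with the warning against pruning in [1]. Discarding cells that have already been recorded cannot help. The gain comes from spending the tracking effort on different cells. It shrinks when division is precise: for a gamma law of shape $a$,
$$\alpha_0=\frac{(2\theta^2)^{1/a}-1}{2^{1/a}-1}\qquad(2\theta^2>1),$$
which tends to $\alpha$ as $a\to\infty$.

Our results concern exponents and do not give the constants relevant to a particular data set. We have not determined the exponent for long-memory pairs that violate (S). A chamber of exactly fixed size is covered by Theorem 3, whereas Theorem 2 assumes independent washout. Continuous states and correlated switching of sisters also remain to be treated.

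---

# Supplementary Information

Constants $C,c>0$ do not depend on $\varepsilon$ or on the protocol, and $\varepsilon$ is taken sufficiently small.

## S1. Related works

For independent samples, it is well known that $j-1$ matching moments lead to a cost of order $\varepsilon^{-2j}$. This principle underlies the rates for finite mixtures [5, 6], and our examples use it. Abraham, Naulet and Gassiat [4] found the sixth-power dependence on emission separation for learning two-state hidden Markov chains with finitely many outputs. Their relative entropy bound assumes weak dependence. Theorem 1 allows any $\theta<1$, any finite state spaces and adaptively chosen trees. Unlike [4], we do not track the dependence on the other parameters.

Kesten and Stigum [7] showed that a census of descendants retains information on the ancestor when $2\theta^2>1$. Our test on large colonies is built from such censuses. Janson and Mossel [8] proved that this threshold governs reconstruction from very noisy leaves. We borrow from them the idea of controlling nearly constant likelihoods in a norm adapted to the second eigenvalue. We add a grading of the norm by moment order, a scale that varies over the tree, and a martingale argument for adaptivity.

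Related transitions occur in learning latent tree models [11] and in estimating an Ornstein–Uhlenbeck mean on a tree [10]. Singh, Nowak and Calderbank [12] give sufficient conditions for detecting weak tree-structured patterns in Gaussian noise. Weibel [9] analyzes maximum likelihood for a fixed hidden Markov model on the complete binary tree. Hoffmann and Olivier [13] obtain minimax bounds under fixed-time sampling without latent states. Cavagna et al. [14] show that correlations within a generation can carry information absent from those along a lineage, which is one reason to define $j$ on the whole tree. To our knowledge, these works do not contain the adaptive bound or the polynomial gap between the two ways of sampling trees.

## S2. Norms graded by moment order

We treat both models together on $\Omega=\Omega_0\sqcup\Omega_1$. The operators $T=T_0\oplus T_1$ and $\Pi=\Pi_0\oplus\Pi_1$ act on functions on $\Omega$. A function $z$ in the range of $\Pi$ takes a single value $z^i$ on $\Omega_i$, and multiplication by $z$ commutes with $T$ and $\Pi$.

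For $r<j$, let $\mathcal P_r$ be the span of the functions
$$x\mapsto\mathbb E\Big[\prod_{l=1}^{r'}f(X_{v_l})\,\Big|\,X_o=x\Big],\qquad 0\le r'\le r,\quad v_l\succeq o,$$
where $o$ is a founder. For $r\ge j$, let $\mathcal P_r=\mathbb R^\Omega$. Adding a factor at the root, or joining two clades under a new root, gives
$$f\mathcal P_r\subset\mathcal P_{r+1},\qquad (T\mathcal P_r)(T\mathcal P_s)\subset\mathcal P_{r+s}.\tag{1}$$
By the definition of $j$, the functional $\mu_0-\mu_1$ vanishes on $\mathcal P_{j-1}$. Hence $\Pi$ maps $\mathcal P_{j-1}$ to the constants, and both $T$ and $\Pi$ preserve every $\mathcal P_r$.

Choose $\rho_1>\theta$ and $\gamma\in(1/2,1)$ with $\rho_1<\gamma^4\rho$, and put $\kappa=\gamma^3\rho$. For $0<\delta\le1$, define
$$|g|_*=\|\Pi g\|_\infty+\sup_{n\ge0}\rho_1^{-n}\|(T^n-\Pi)g\|_\infty,$$
$$\|g\|_\delta=\inf\Big\{\sum_{r=0}^j\delta^{-r}|g_r|_*:\ g=\sum_{r=0}^j g_r,\ g_r\in\mathcal P_r\Big\}.$$
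Fix a basis adapted to $\mathcal P_0\subset\dots\subset\mathcal P_j$. For a basis vector $e$, let $r(e)$ be the least $r$ with $e\in\mathcal P_r$, and let $e^*$ be its coordinate functional.

**Lemma 1.** *The following hold uniformly for $\delta,\delta'\in(0,1]$ with $\delta'^{\,j}\ge\gamma\delta^j$.*

(a) *The operators $T,\Pi$ have norm at most $1$, and $\|1\|_\delta=1$. Also $\|g\|_\infty\le\|g\|_\delta\le C\delta^{-j}\|g\|_\infty$ and $\|g\|_{\delta'}\le\gamma^{-1}\|g\|_\delta$.*

(b) *If $\Pi g=0$, then $\|Tg\|_\delta\le\rho_1\|g\|_\delta$, $\ \|g\|_\infty\le\delta\|g\|_\delta$ and $\delta'\|g\|_{\delta'}\le\gamma^{-1}\delta\|g\|_\delta$.*

(c) *$\|fg\|_\delta\le C\delta^{-1}\|g\|_\delta$ and $\|Tg\cdot Th\|_\delta\le C\|g\|_\delta\|h\|_\delta$.*

(d) *If $z=\Pi z$, then $|z^0-z^1|\le2\delta^j\|z\|_\delta$ and $\|zg\|_\delta\le C\|z\|_\delta\|g\|_\delta$.*

(e) *$c\|g\|_\delta\le\sum_e\delta^{-r(e)}|e^*(g)|\le C\|g\|_\delta$.*

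*Proof.* We have $\|g\|_\infty\le|g|_*\le C\|g\|_\infty$. The operators $T$, $\Pi$ and $I-\Pi$ do not increase $|\cdot|_*$, and $T$ contracts it by $\rho_1$ on $\ker\Pi$. Together with $(\delta/\delta')^r\le\gamma^{-1}$ for $0\le r\le j$, this gives (a).

If $\Pi g=0$, we may apply $I-\Pi$ to any decomposition of $g$. So we may assume $g_0=0$ and $\Pi g_r=0$ for all $r$, which gives (b). Part (c) follows from (1).

For (d), any decomposition of $z$ satisfies $z^0-z^1=(\mu_0-\mu_1)(z_j)$, which gives the first bound. For the second, write $zg=z^0g+(z-z^0)g$ and apply (a) to the last term.

For (e), expansion in the basis gives one inequality. The other follows because $e^*(g_r)=0$ for $r<r(e)$. ∎

## S3. Effect of tracking one more cell

**Reductions.** Stopping a protocol early lowers the total variation by at most the $\mathbb P_0$-probability of the early stop. To prove Theorem 1, we may therefore stop just before $\mathcal C_\rho(D)$ would exceed $(\varepsilon L^4)^{-2j}$, and show that the total variation is then $o(1)$. In particular $|D|\le\varepsilon^{-2j}$. We may also fix the independent randomness of the protocol.

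For $\beta$ near $0$, the event $|\psi|>L^2$ has $p_\beta$-probability at most $Ce^{-cL^2}$. By coupling, conditioning every division time on $|\psi|\le L^2$ changes each law of the record by $o(1)$. The conditioned laws again form an exponential family. In S3 and S4, $p$ denotes its base density and $\tau$ ranges over $\{|\psi|\le L^2\}$.

Put $\sigma=\varepsilon L^2$ and $K=L^2$, and let
$$g_\tau(x)=\frac{e^{\varepsilon\psi(\tau)f(x)}}{\int p\,e^{\varepsilon\psi f(x)}} .$$
By Lemma 1(c), multiplication by $\varepsilon\psi(\tau)f$ has operator norm at most $C\sigma/\delta$. The exponential and Neumann series then give
$$\|(g_\tau-1)h\|_\delta\le C(\sigma/\delta)\|h\|_\delta\qquad(K\sigma\le\delta\le1).\tag{2}$$

**Scales.** In S3 and S4, sums over cells run over the final set $D$. For $a\in D$, define $\delta_a$ by
$$\delta_a^{2j}=\sum_{b\succeq a}\gamma^{2d(a,b)}(K^2\sigma^2V_b)^j .$$
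Since $(K\sigma)^{2j}\mathcal C_\rho(D)\le1$, we have
$$K\sigma\le K\sigma V_a^{1/2}\le\delta_a\le1,\qquad \delta_a^j\ge\gamma\delta_b^j\quad\text{for each daughter }b\in D\text{ of }a.\tag{3}$$
Exchanging sums and summing geometric series gives
$$\sum_a\delta_a^{2j}\le C,\qquad \sum_{b\succeq a}\gamma^{4d(a,b)}\delta_b^{2j}\le C\delta_a^{2j},\qquad \sum_{b\succeq a}(\gamma\rho)^{2d(a,b)}V_b\le CV_a.\tag{4}$$
The scales depend on the whole record. We use them only in deterministic estimates.

**Messages.** At any step, let
$$\Lambda_b(x)=\mathbb E\Big[\prod_v g_{\tau_v}(X_v)\,\Big|\,X_b=x\Big],\qquad \ell_b=\frac{\Lambda_b}{\Pi\Lambda_b}.$$
The product is over the cells $v\succeq b$ tracked so far, with these cells and their times held fixed. An untracked cell has $\ell_b=1$. A tracked cell with daughters $b',b''$ has $\Lambda_b=g_{\tau_b}\,T\Lambda_{b'}\,T\Lambda_{b''}$.

Suppose that $v$ is the next cell. A superscript $\tau$ denotes the value after observing $\tau_v=\tau$. For $a\preceq v$, define
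$$\Delta_{a,v}(\tau)=\ell_a^\tau-\ell_a,\qquad R_{a,v}(\tau)=\frac{\Pi\Lambda_a^\tau}{\Pi\Lambda_a},\qquad \omega_{a,v}=\sup_\tau\Big|\log\frac{R^0_{a,v}(\tau)}{R^1_{a,v}(\tau)}\Big| .$$
These objects are determined before $\tau_v$ is observed. From $\int\Lambda_a^\tau\,p(\tau)\,d\tau=\Lambda_a$ and the inequality $|x-y|\le(x+y)|\log(x/y)|$, we obtain
$$\int R_{a,v}\,p=1,\qquad\int R_{a,v}\Delta_{a,v}\,p=0,\qquad\int|R^0_{a,v}-R^1_{a,v}|\,p\le2\omega_{a,v}.\tag{5}$$

Call the messages **good** if $\|\ell_b-1\|_{\delta_b}\le\eta$ for every $b\in D$.

**Lemma 2.** *There is a constant $\eta>0$ with the following property. If the messages are good just before $v$ is tracked, then for all $a\preceq v$ and all $\tau$,*
$$\delta_a\|\Delta_{a,v}(\tau)\|_{\delta_a}\le C\sigma\kappa^{d(a,v)},\qquad \omega_{a,v}\le C\sigma\sum_{a\preceq b\preceq v}\kappa^{d(b,v)}\delta_b^{j-1}.\tag{6}$$

*Proof.* Let $v=b_0,b_1,\dots$ be the ancestral line of $v$. Abbreviate the quantities at $b_k$ by $\ell_k,\Delta_k,R_k,\delta_k$. Since $\Delta_0=g_\tau/\Pi g_\tau-1$, inequality (2) and Lemma 1(d) give $\delta_0\|\Delta_0\|_{\delta_0}\le C_0\sigma$. We prove by induction that $\delta_k\|\Delta_k\|_{\delta_k}\le C_0\sigma\kappa^k$.

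Let $k\ge1$, and write $\|\cdot\|$ for $\|\cdot\|_{\delta_k}$. By (3), Lemma 1(a,b) and the induction hypothesis,
$$\|\ell_{k-1}-1\|\le2\eta,\qquad\|\Delta_{k-1}\|\le2C_0\sigma\kappa^{k-1}/\delta_k\le2C_0/K\le\eta .$$
Let $b'$ be the other daughter of $b_k$, so that $\|\ell_{b'}-1\|\le2\eta$. Define
$$Ah=g_{\tau_{b_k}}\,T\ell_{b'}\,Th .$$
By (2) and Lemma 1(c), $\|Ah-Th\|\le C\eta\|h\|$. In this induction the constants $C$ do not depend on $\eta$.

We have $\ell_k=A\ell_{k-1}/\Pi A\ell_{k-1}$, and the same relation holds after the update. Subtracting gives
$$\Delta_k=\frac{A\Delta_{k-1}-\ell_k\,\Pi A\Delta_{k-1}}{\Pi A\ell^\tau_{k-1}} .$$
Because $\Pi T\ell^\tau_{k-1}=1$, the denominator is within $C\eta$ of $1$. By Lemma 1(d) and the Neumann series, division by it has operator norm at most $1+C\eta$ for small $\eta$. Because $\Pi\Delta_{k-1}=0$, we have $\|T\Delta_{k-1}\|\le\rho_1\|\Delta_{k-1}\|$ and $\|\Pi A\Delta_{k-1}\|\le C\eta\|\Delta_{k-1}\|$. Hence
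$$\|\Delta_k\|\le(\rho_1+C\eta)\|\Delta_{k-1}\| .$$
Choose $\eta$ so that $\rho_1+C\eta\le\gamma\kappa$. The last inequality of Lemma 1(b) completes the induction.

For the second bound, write $R_0=1+z_0$ and $R_k=R_{k-1}(1+z_k)$, where
$$z_0=\Pi g_\tau-1,\qquad z_k=\frac{\Pi A\Delta_{k-1}}{\Pi A\ell_{k-1}}\quad(k\ge1).$$
The estimates above give $\|z_k\|_{\delta_k}\le C\sigma\kappa^k/\delta_k\le1/2$. By Lemma 1(d),
$$|\log(1+z_k^0)-\log(1+z_k^1)|\le C\sigma\kappa^k\delta_k^{j-1}.$$
Summing over $k\le d(a,v)$ proves the claim. ∎

## S4. Proof of Theorem 1

We first show that the messages stay good with high probability. Split each update into a mean and a fluctuation:
$$\bar\Delta_{a,v}=\int R^0_{a,v}\Delta_{a,v}\,p,\qquad \xi_{a,v}=\Delta_{a,v}(\tau_v)-\bar\Delta_{a,v}.$$
At every step, $\ell_a-1$ is the sum of $\xi_{a,v}+\bar\Delta_{a,v}$ over the cells $v\succeq a$ tracked so far.

**Step 1: the fluctuations.** Fix $n\le\varepsilon^{-2j}$, and let $a$ be the $n$-th tracked cell, if there is one. Let $\mathbb P^{(n)}$ be the law of the record under the following modification of model $0$: when $a$ is selected, its state is drawn afresh from $\mu_0$, and its clade evolves from that state.

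The density of a record is the hidden-state likelihood with its cells held fixed. The modification replaces at most one factor $T_0(x,x')$ in each term by $\mu_0(x')$. Thus
$$\mathbb P_0\le\mathbb P^{(n)}/\min_x\mu_0(x).$$
Under $\mathbb P^{(n)}$, the time of a new cell $v\succeq a$ has conditional density $R^0_{a,v}\,p$ given the past. The $\xi_{a,v}$ are therefore martingale differences under this law.

For a basis vector $e$, put $c_v=\sup_\tau|e^*(\Delta_{a,v}(\tau))|$. Then $e^*(\xi_{a,v})$ lies in a predictable interval of length $2c_v$. Fix $y>0$. By the maximal Azuma–Hoeffding inequality, outside an event of $\mathbb P^{(n)}$-probability at most $2e^{-L^2/2}$, the partial sums at every step satisfy
$$\sum_v c_v^2\le y^2\quad\Longrightarrow\quad\Big|\sum_v e^*(\xi_{a,v})\Big|\le Ly .\tag{7}$$
Let $\mathcal E$ be the event that (7) holds for all $n$, all $e$, and all powers of two $y\in[\varepsilon^{j+1},1]$. A union bound gives
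$$\mathbb P_0(\mathcal E^c)\le C\varepsilon^{-2j}Le^{-L^2/2}=o(1).$$

**Step 2: the messages stay good on $\mathcal E$.** They are good initially. Suppose that they were good before every step up to the current one. Then (6) holds for all cells $v$ tracked so far, and we sum over those cells.

By (6), (3) and Lemma 1(e),
$$\Big(\sum_vc_v^2\Big)^{1/2}\le C\delta_a^{r(e)-1}\sigma V_a^{1/2}\le C\delta_a^{r(e)}/K .$$
Taking $C\ge1$, the last quantity lies in $[\varepsilon^{j+1},1/2]$. Round it up to a power of two and apply (7). By Lemma 1(e),
$$\Big\|\sum_v\xi_{a,v}\Big\|_{\delta_a}\le CL/K .$$

For the means, (5) gives $\bar\Delta_{a,v}=\int(R^0_{a,v}-R_{a,v})\Delta_{a,v}\,p$. By (5), (6) and Lemma 1(b), $\|\bar\Delta_{a,v}\|_\infty\le C\sigma\kappa^{d(a,v)}\omega_{a,v}$. Therefore
$$
\begin{aligned}
\sum_v\|\bar\Delta_{a,v}\|_\infty
&\le C\sigma^2\sum_{b\succeq a}\kappa^{d(a,b)}V_b\,\delta_b^{j-1}\\
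&\le\frac{C\sigma}{K}\sum_{b\succeq a}\big[(\gamma\rho)^{d(a,b)}V_b^{1/2}\big]\big[\gamma^{2d(a,b)}\delta_b^{j}\big]\\
&\le\frac{C\sigma}{K}V_a^{1/2}\delta_a^j\ \le\ \frac{C\delta_a^{j+1}}{K^2}.
\end{aligned}
$$
The second line uses (3). The third uses Cauchy–Schwarz, (4), and (3) again.

By Lemma 1(a), the two estimates give
$$\|\ell_a-1\|_{\delta_a}\le CL/K+C/K^2\le\eta .$$
This closes the induction.

**Step 3: comparison of the models.** Write $\omega_v=\omega_{o,v}$, where $o$ is the founder of the colony of $v$. On $\mathcal E$, the bound (6), Cauchy–Schwarz with $\kappa<\rho$, and (3)–(4) give
$$\sum_v\omega_v^2\le C\sigma^2\sum_v\sum_{b\preceq v}\rho^{2d(b,v)}\delta_b^{2j-2}=C\sum_b\sigma^2V_b\,\delta_b^{2j-2}\le\frac{C}{K^2}.$$
Stop the protocol just before $\sum_v\omega_v^2$ would exceed $1/K$. This is allowed because $\omega_v$ is known before $\tau_v$ is observed. The early stop has $\mathbb P_0$-probability $o(1)$.

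Under model $i$, the conditional density of $\tau_v$ given the past is $R^i_{o,v}\,p$. By (5), the relative entropy between these two densities is at most
$$\int(R^0_{o,v}-R^1_{o,v})\log\frac{R^0_{o,v}}{R^1_{o,v}}\;p\le2\omega_v^2 .$$
By the chain rule, the stopped records have relative entropy at most $2/K$. Pinsker's inequality bounds their total variation by $K^{-1/2}=o(1)$. ∎

## S5. Lower bounds in Theorems 2 and 3

From now on, $p$ is again the original density.

**Theorem 3.** Choose $\alpha'\in(\max\{1/j,\alpha\},1)$, and define $\rho$ by $2\rho^2=2^{\alpha'}$. Then $\rho\in(\theta,1)$. Let $N=|D|$ and $h=\lceil\log N/\log\rho^{-2}\rceil$. Let $n_b$ count the tracked cells $v\succeq b$ with $d(b,v)\le h$. The deeper cells contribute at most $1$ to $V_b$, so
$$V_b\le1+\sum_{d\ge0}2^{(\alpha'-1)d}\min\{2^d,n_b\}\le Cn_b^{\alpha'} .$$
We have $n_b\le N$, $\sum_bn_b\le(h+1)N$ and $j\alpha'>1$. It follows that
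$$\mathcal C_\rho(D)\le CN^{j\alpha'}\log(2N).$$
By Theorem 1, success requires $N\ge\varepsilon^{-2/\alpha'+o(1)}$ with $\mathbb P_0$-probability at least $1/2-o(1)$. Let $\alpha'$ decrease to $\max\{1/j,\alpha\}$. ∎

For tree sampling we need two lemmas. Give every cell of the infinite trees an independent washout clock of rate $w$. Let $I_v$ indicate that $\tau_v$ is smaller than this clock, and let $t_v=\sum_{b\prec v}\tau_b$.

**Lemma 3.** *Let $Y_v\in[0,1]$ be a fixed function of $(\tau_v,I_v)$, with $2\mathbb E[Y_v\mid X_v]\le q<1$. Let*
$$W_a=\sum_{v\succeq a}\ \prod_{a\preceq b\prec v}Y_b,$$
*summed over the infinite clade. Then $\mathbb E[W_a^j\mid X_a]\le C(q,j)$.*

*Proof.* Put $y=1-q$. Since $q(1+y/2)<1$, there is $\chi>0$ with $e^\chi\big(1+qy(1+y/2)\big)\le1+y$. Truncate the sums at a finite depth, and use $W_a=1+Y_a(W_{a'}+W_{a''})$ for the daughters $a',a''$.

Suppose that the exponential moments at $\chi$ of the daughters' sums are at most $1+y$ from every state. Jensen's inequality and convexity give
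$$\mathbb E[e^{\chi W_a}\mid X_a]\le e^\chi\,\mathbb E[(1+y)^{2Y_a}\mid X_a]\le e^\chi\big(1+qy(1+y/2)\big)\le1+y .$$
Induction from the empty sum and monotone convergence finish the proof. ∎

If $s\ge0$ and $w+s>\lambda$, the lemma applies to $Y_v=I_ve^{-s\tau_v}$ for small $\varepsilon$. Under either model,
$$\mathbb E|D|\le\mathbb E\sum_{v\in D}e^{s(t-t_v)}\le Cme^{st}.\tag{8}$$

Next fix $n\ge1$ and $u\in(0,\infty]$. Call $v\succeq b$ a **successor** of $b$ if $d(b,v)=n$, $t_v-t_b\le u$, and no cell from $b$ to the mother of $v$ is washed out. Iterating from a cell gives the generations $G_0,G_1,\dots$ of a multitype Galton–Watson process.

Since $\|p_\beta-p\|_{L^1}=O(|\beta|)$, its mean matrix in model $i$ is
$$M=B\,(T_i^n+O(\varepsilon)),\qquad B=2^n\,\mathbb E_p[e^{-w\Sigma};\ \Sigma\le u],\tag{9}$$
provided $B>0$. Here $\Sigma$ is a sum of $n$ independent times with density $p$.

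**Lemma 4.** *Suppose that $2\vartheta^2\phi(s)=1$ and $0<\zeta<s-w$. Then $n$ and a finite $u$ can be chosen so that $B\vartheta^{2n}\ge e^{(s-w-\zeta)u}$.*

*Proof.* The function $\tilde p=2\vartheta^2e^{-s\tau}p$ is a probability density with a finite mean $\bar\tau>0$, and
$$B\vartheta^{2n}=\mathbb E_{\tilde p}[e^{(s-w)\Sigma};\ \Sigma\le u].$$
Take $u=n(\bar\tau+y)$ with $y>0$. By the law of large numbers, the right side is at least $\frac12e^{(s-w)n(\bar\tau-y)}$ for large $n$. Choose $y$ small and then $n$ large. ∎

**Theorem 2.** By Theorem 1 and Markov's inequality, success requires
$$\mathbb E_0\,\mathcal C_\rho(D)\ge\varepsilon^{-2j+o(1)}.\tag{10}$$

Suppose first that $w\ge\lambda$. For any $\rho\in(\theta,1)$, Lemma 3 applies to $Y_v=\rho^2I_v$, and $V_b\le W_b$. Given $X_b$, the variable $W_b$ is independent of $t_b$ and of the event $b\in D$. Hence $\mathbb E_0\mathcal C_\rho(D)\le C\,\mathbb E_0|D|$, and (10) proves the claim.

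Now suppose that $w<\lambda$. Fix $s>(\lambda-w)\max\{1/j,\alpha_w\}$. Then $w+js>\lambda$, and $2\rho^2\phi(w+s)<1$ for some $\rho\in(\theta,1)$. With $Y_v=\rho^2I_ve^{-s\tau_v}$ we have $V_b\le e^{s(t-t_b)}W_b$. Lemma 3, the same conditional independence, and (8) at rate $js$ give
$$\mathbb E_0\,\mathcal C_\rho(D)\le Cme^{jst}.$$

On the other hand, apply Lemma 4 with $\vartheta=1$. Starting from a founder, all cells of $G_{\lfloor t/u\rfloor}$ belong to $D$. By (9), for each small fixed $\zeta>0$,
$$\mathbb E_0|D|\ge cme^{(\lambda-w-2\zeta)t}.$$
Since $m\ge1$ and $js>\lambda-w$, the last two bounds imply
$$\mathbb E_0\,\mathcal C_\rho(D)\le C(\mathbb E_0|D|)^{js/(\lambda-w-2\zeta)} .$$
By (10), the cost is at least $\varepsilon^{-2(\lambda-w-2\zeta)/s+o(1)}$. Let $\zeta\to0$, and let $s$ decrease to its lower limit. ∎

## S6. Tests attaining the bounds

Choose a set $J\subset(0,t_0]$ of positive $p$-measure on which $\psi$ is bounded. The derivative $\partial_\beta^rp_\beta|_{\beta=0}$ equals $p$ times a monic polynomial of degree $r$ in $\psi$. These polynomials are linearly independent in $L^2(J,p)$, because $\psi$ has no atoms. A rescaled dual basis gives bounded functions $h_0,\dots,h_j$, supported on $J$, with
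$$\int h_r\,p_\beta=\beta^r+O(|\beta|^{j+1}).$$
Put $H_r(v)=I_ve^{w\tau_v}h_r(\tau_v)$, with $w=0$ when there is no washout. This variable is bounded and is known within time $t_0$ of the birth of $v$. Its conditional mean given the states is $(\varepsilon f(X_v))^r+O(\varepsilon^{j+1})$.

**Many small colonies.** Take cells $v_1,\dots,v_j$ whose moment differs between the models. Let $F$ consist of these cells and their ancestors, and let $r_v\ge0$ be the multiplicity of $v$ in the list. The statistic
$$U=\prod_{v\in F}H_{r_v}(v)$$
is bounded, and its two means differ by at least $c\varepsilon^j$. By Chebyshev's inequality, its average over $O(\varepsilon^{-2j})$ colonies gives a successful test.

The statistic needs a bounded number of generations, and only one lineage if the $v_l$ lie on one. It is also determined by time $|F|t_0$, because it vanishes once a cell of $F$ is washed out or passes age $t_0$ undivided. By (8), the cost per colony is then bounded for tree sampling as well. This proves all the $O(\varepsilon^{-2j})$ upper bounds.

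**A few large colonies.** Assume (S), and take a successor process with $B\theta^{2n}>1$. Let $k$ be the least integer with $(B\theta^{2n})^k\ge\varepsilon^{-2}$, so that $k=O(L)$. Starting the process at a cell $a$, put
$$S=\sum_{v\in G_k}H_1(v),\qquad Z=|G_k| .$$

Fix a model $i$, and write $\mathbb E_x$ for expectation given $X_a=x$. The eigenvalue $1$ of $T_i^n$ is simple. By (9), $M$ therefore has a left eigenvector $\nu=\mu_i+O(\varepsilon)$ with $\nu\mathbf 1=1$. Define
$$\bar h(x)=\mathbb E[H_1(v)\mid X_v=x],\qquad\bar S=S-\nu(\bar h)Z,\qquad Q=B^{-1}M(I-\mathbf 1\nu).$$
Since $M$ preserves $\ker\nu$, the mean of the centered sum over $G_l$ is $B^lQ^l\bar h$ for $l\ge1$.

We have $\bar h=\varepsilon f+O(\varepsilon^2)$ and $Q=Q_0+O(\varepsilon)$, where $Q_0=T_i^n-\Pi_i$. Condition (S) gives $\|Q_0^l\|\le C\theta^{nl}$. Expanding the power of $Q$ yields
$$\|Q^l-Q_0^l\|\le C\theta^{nl}\big((1+C\varepsilon)^l-1\big)=o(1)\,\theta^{nl},$$
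uniformly for $l\le k$. Consequently,
$$\mathbb E_x\bar S=\varepsilon(B\theta^n)^k(\varphi(x)+o(1)),\qquad\mathbb E_xZ=B^k(1+o(1)).\tag{11}$$

For the second moment, group the pairs of distinct cells of $G_k$ by their last common ancestor in the successor process. There are on average at most $CB^l$ candidates in $G_l$, each with at most $4^n$ pairs of successors. The clades of distinct successors are independent given their states. Including the diagonal terms,
$$\mathbb E_x\bar S^2\le CB^k+C\sum_{l<k}B^l\varepsilon^2(B\theta^n)^{2(k-l)}\le C\varepsilon^2(B\theta^n)^{2k}.\tag{12}$$
The last step uses $B\theta^{2n}>1$ and the choice of $k$. The same grouping gives $\mathbb E_xZ^2\le CB^{2k}$.

The centering $\nu(\bar h)$ reflects selection and depends on the model. To cancel it, let $(S',Z')$ be computed from a new founder, and set
$$\hat\varphi_a=\frac{SZ'-S'Z}{\varepsilon B^{2k}\theta^{nk}}=\frac{\bar SZ'-\bar S'Z}{\varepsilon B^{2k}\theta^{nk}} .$$
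Since $\mu_i(\varphi)=0$, equations (11) and (12) show that under both models
$$\mathbb E_x\hat\varphi_a=\varphi(x)+o(1),\qquad\mathbb E_x\hat\varphi_a^2\le C .$$

Take $a_1,\dots,a_r$ from (S), with a separate new founder for each. Let $F$ now be the set of their strict ancestors, and put
$$U=\prod_{v\in F}H_0(v)\prod_{l=1}^r\hat\varphi_{a_l}.$$
The factors are independent given the states on $F\cup\{a_1,\dots,a_r\}$. Hence
$$\mathbb E_iU=\mathbb E_i\prod_l\varphi(X_{a_l})+o(1),\qquad\mathbb E_iU^2\le C .$$
By (S) and Chebyshev's inequality, a bounded number of independent copies gives a successful test. It remains to count the cells.

- For generation sampling with $\alpha>0$, take $n=1$, $u=\infty$ and $w=0$. Then $B=2$, and the cost is $O(2^k)=O(\varepsilon^{-2/\alpha})$.
- For tree sampling with $\alpha_w>0$, take $n$ and $u$ from Lemma 4 with $\vartheta=\theta$. The statistic is determined by time
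$$t=(|F|+1)t_0+ku\le\frac{2L}{\lambda_\theta-w-\zeta}+O(1).$$
By (8), the cost is $O(e^{(\lambda-w+\zeta)t})$. As $\zeta>0$ is arbitrarily small, the least cost is at most $\varepsilon^{-2/\alpha_w+o(1)}$.

This completes the proofs of Theorems 2 and 3. ∎
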